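# Correlated Stochastic Rounding Increases the Fewest Small Singular Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic rounding (SR) with independent random choices is known to lift the tail of the singular value spectrum. We ask how much of this effect survives when the choices may be correlated while each entry keeps its SR distribution. For matrices of fixed rank $k$ and a $B$-bit quantizer, the answer is a square-root law. First, every such matrix, whatever its size, has an SR that confines almost all of the new spectral energy to $O(2^{kB/2})$ singular values. This SR uses a single random number. Second, the count is optimal: on random low-rank matrices, no way of rounding the entries up or down does better. The square root is special to SR, since every biased rule, including round-to-nearest, requires $\Omega(2^{kB})$ singular values. Third, the saving does not extend to exact rank. For $k\ge5$, the smallest rank of a rounding is $2^{kB+O(k)}$ in the worst case.

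## 1 Introduction

Large matrices in machine learning are routinely stored in low precision, and many of them are close to low rank. These two forms of compression interfere, because rounding the entries of a low-rank matrix usually creates many new singular values.

For stochastic rounding (SR), this effect has been studied as a form of regularization. Dexter et al. [6] proved that SR lifts the smallest singular value of a very tall matrix whose entries are not too close to the grid. Ma, Yu and Drineas [9] extended this to constant aspect ratio. They also showed that, under a spectral gap, the tail of the spectrum as a whole gains energy.

Both results assume that the entries are rounded independently, although the quantizer only prescribes the distribution of each entry. This leaves two matters undecided. *First,* the new singular values might be a product of independence, in which case a different joint distribution could avoid them. *Second,* some of them might be forced by the grid, in which case they would appear under every rounding, random or not.

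This suggests the following question: *How many singular values must stochastic rounding increase, if its decisions can be correlated in any way?* We answer it with a construction that applies to every low-rank matrix and a matching lower bound that applies to every rounding.

### 1.1 Roundings and Correlated Stochastic Rounding

Fix a resolution $\rho>0$ and a grid $\rho(\theta+\mathbb Z)$. The $B$-bit quantizer of [9] is the case $\theta=1/2$, with inputs in $[-R,R]$ and $R=\rho(2^B-1)/2$.

Let $A\in\mathbb R^{n\times d}$ with $n\ge d\ge2$. A **rounding** of $A$ is a matrix $Z$ with entries on the grid such that $|Z_{ij}-A_{ij}|<\rho$ for all $i,j$. The position of $A_{ij}$ within its grid cell is the fractional part
$$p_{ij}=\{A_{ij}/\rho-\theta\}\in[0,1).$$
A **correlated SR** of $A$ is a random rounding $\tilde A$ with $\mathbb E\tilde A=A$. Equivalently, entry $(i,j)$ is rounded up with probability $p_{ij}$, as in [9], and the joint distribution is arbitrary.

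We measure the spectrum through the **tail energy**
$$\mathcal T_r(Z)=\sum_{j>r}\sigma_j(Z)^2=\min_{\operatorname{rank}L\le r}\|Z-L\|_F^2 .$$
Unless most entries are near the grid, the error of SR has expected energy of order $\rho^2nd$, regardless of correlations. We want the smallest $r$ for which $\mathcal T_r$ can be made a small fraction of $\rho^2nd$. With independent choices the error has spectral norm $O(\rho\sqrt n)$, so for a low-rank matrix $r$ must be of order $d$.

### 1.2 Our contributions

The answer depends on one quantity. For a matrix of rank $k$, define its **volume** by
$$V(A)=\prod_{a=1}^k\max\Big\{1,\frac{\sigma_a(A)}{\rho\sqrt{nd}}\Big\}.$$
The ratio $\sigma_k(A)/(\rho\sqrt{nd})$ also appears in the hypotheses of the tail energy bound in [9]. For inputs of the $B$-bit quantizer, $V(A)\le2^{kB}$.

Our *first contribution* (Section 3) is an explicit correlated SR with the following property. For every $A$ of rank $k$ and every $\varepsilon\in(0,1)$,
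$$\mathbb E\,\mathcal T_r(\tilde A)\le\varepsilon\rho^2nd\qquad\text{for some }r\le(300/\varepsilon)^{3k/2}\sqrt{V(A)}.$$
For a fixed number of bits, this bound on $r$ does not depend on $n$ or $d$.

Our *second contribution* (Section 4) is the matching lower bound. Consider a product of random factors with volume of order $V$ and with $d/\log d\ge V$. With high probability, *all* of its roundings satisfy
$$\mathcal T_r(Z)\ge\rho^2nd/4000\qquad\text{whenever }r+k+1\le c\sqrt V .$$
In particular, order $\sqrt V$ singular values reach the level $\rho\sqrt n$, however the entries are rounded. For sufficiently tall matrices of large volume, the count is nearly linear in $d$. We also prove that any rounding probabilities other than those of SR require $r\gtrsim V$. Thus round-to-nearest, which has the smallest error, spreads that error over quadratically more singular values than SR needs to.

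Our *third contribution* (Section 5) concerns exact rank. For $k\ge5$, the worst-case minimum rank of a $B$-bit rounding is $2^{kB+O(k)}$, and a correlated SR attains this with probability $0.99$. For fixed $k\ge5$, the best exact rank is therefore of the order of the square of the best numerical rank.

Appendix A.1 discusses prior work and the origins of the tools we use.

## 2 Background

### 2.1 Notation

We write $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms. The letters $C,c$ denote positive absolute constants, whose values may differ between occurrences. In all proofs we rescale so that $\rho=1$. The error $E=Z-A$ of a rounding then satisfies
$$E_{ij}\in\{-p_{ij},\,1-p_{ij}\}.\tag{1}$$

Let $\chi_\ell(t)=\exp(2\pi\mathrm i\ell t)$. A **test function** is a function $W=\sum_{\ell\ne0}\widehat W(\ell)\chi_\ell$ with $\sum_\ell|\widehat W(\ell)|<\infty$. Every 1-periodic Lipschitz function of mean zero is a test function. We write $W[p]$ for the $n\times d$ matrix with entries $W(p_{ij})$.

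### 2.2 The Random Low-Rank Model

A matrix that already lies on the grid is unchanged by rounding, so lower bounds require some genericity. We prove them for
$$A=\rho\,XSY^\top,\qquad S=\operatorname{diag}(s_1,\dots,s_k),\quad s_a>0.\tag{2}$$
Here the entries of $X\in\mathbb R^{n\times k}$ and $Y\in\mathbb R^{d\times k}$ are i.i.d. with a density $\varphi\le1$. Examples are the standard Gaussian law and the uniform law on $[-1,1]$. In this model we set
$$V=\prod_{a=1}^k\max\{1,s_a\}.$$
For Gaussian factors and $k\le d/16$, the singular values of $X/\sqrt n$ and $Y/\sqrt d$ lie in $[1/2,3/2]$ with probability at least $1-4e^{-d/32}$ [5]. On that event, $4^{-k}V\le V(A)\le4^kV$.

### 2.3 An Upper Bound on $\|W[p]\|_2$

We use the matrix Khintchine inequality. For fixed Hermitian matrices $H_j$, independent uniform signs $\epsilon_j$ and an integer $q\ge1$, it states that
$$\mathbb E\operatorname{tr}\Big(\sum_j\epsilon_jH_j\Big)^{2q}\le(2q)^q\operatorname{tr}\Big(\sum_jH_j^2\Big)^q;$$
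see [10, Section 7]. Symmetrization costs a factor $4^q$ and gives the following form.

**Theorem 1.** *Let $H_1,\dots,H_N$ be independent, uniformly bounded, random self-adjoint operators of rank at most one on a separable Hilbert space. For every integer $q\ge1$,*
$$\mathbb E\operatorname{tr}\Big(\sum_j(H_j-\mathbb EH_j)\Big)^{2q}\le(8q)^q\,\mathbb E\operatorname{tr}\Big(\sum_jH_j^2\Big)^q .$$

Although $A$ has low rank, periodic functions of its entries are far from low rank. Put
$$\beta_\ell=\prod_{a=1}^k\min\Big\{1,\frac1{|\ell|s_a}\Big\}^{1/2}\le V^{-1/2},\qquad \ell\ne0 .$$

**Lemma 2.** *In model (2), let $W$ be a test function. With probability at least $1-2d^{-2}$,*
$$\frac{\|W[p]\|_2}{\sqrt{nd}}\le\sum_{\ell\ne0}|\widehat W(\ell)|\,\beta_\ell+C\|W\|_\infty\sqrt{\frac{\log d}{d}} .$$

*Proof.* Plancherel's theorem bounds the corresponding integral operator, and Theorem 1 controls the sampling of rows and columns. The details are in Appendix A.2. ∎

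## 3 Confining the Error to Few Singular Values

Let $A$ have rank $k\ge1$, and in this section let $s_a=\sigma_a(A)/(\rho\sqrt{nd})$. By rescaling the singular vectors, we can write $A_{ij}/\rho=\langle x_i,y_j\rangle$ with $x_i,y_j\in\mathbb R^k$ and
$$\frac1n\sum_ix_{ia}^2=\frac1d\sum_jy_{ja}^2=s_a .\tag{3}$$
Split $x_i=x_i'+x_i''$, where $x_i'\in\mathbb Z^k$ is obtained by truncating each coordinate toward zero. Split $y_j=y_j'+y_j''$ in the same way. Draw one uniform variable $U\in[0,1)$ and set
$$D_{ij}=\{U+\langle x_i',y_j\rangle\},\qquad \tilde A_{ij}=\rho\Big(\theta+\big\lceil A_{ij}/\rho-\theta-D_{ij}\big\rceil\Big).\tag{4}$$

**Lemma 3.** *The matrix $\tilde A$ is a correlated SR of $A$, and*
$$(\tilde A_{ij}-A_{ij})/\rho=\{U+\theta-\langle x_i'',y_j\rangle\}-\{U+\langle x_i',y_j\rangle\}.\tag{5}$$

*Proof.* Each $D_{ij}$ is uniform on $[0,1)$, and the entry is rounded up exactly when $D_{ij}<p_{ij}$. Since $\lceil t\rceil=t+\{-t\}$, the error equals $\{D_{ij}+\theta-A_{ij}\}-D_{ij}$. This is (5). ∎

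The rows have only about $\sqrt{V(A)}$ different integer parts $x_i'$, and the same holds for the columns. The second term of (5) depends on $i$ only through $x_i'$. The first term oscillates only $O(k)$ times as $y_j$ moves within the set where $y_j'$ is fixed. Both terms are therefore close to low rank.

**Theorem 4.** *Let $A$ have rank $k\ge1$ and let $\tilde A$ be given by (4). For every $\varepsilon\in(0,1)$ there is an integer $r\le(300/\varepsilon)^{3k/2}\sqrt{V(A)}$ such that*
$$\mathbb E\,\mathcal T_r(\tilde A)\le\varepsilon\rho^2nd .$$

*Proof.* We discard a few rows and columns, count the remaining integer parts, and approximate the first term of (5) by a polynomial in $y_j''$. The details are in Appendix A.3. ∎

**Remark 5.** The matrix need only be close to low rank. Let $A_k$ be a best rank-$k$ approximation of $A$, and put $\tau=\|A-A_k\|_F/(\rho\sqrt{nd})$. Round both matrices with the dither $D$ built from $A_k$.

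In grid units, let $\Delta$ be an entry of $A-A_k$. The corresponding entry of $\tilde A-\tilde A_k$ has mean $\Delta$ and takes only the integer values adjacent to $\Delta$. Its second moment is thus at most $\Delta^2+|\Delta|$. With the $r$ that Theorem 4 gives for $A_k$, it follows that
$$\mathbb E\,\mathcal T_r(\tilde A)\le2(\varepsilon+\tau+\tau^2)\rho^2nd .$$

## 4 Regularization That No Rounding Avoids

We now show that the square root cannot be improved. The reason is that a rounding can hide the positions $p_{ij}$ from its error $E$, but not also from the entrywise square of $E$. If $E$ has rank $r$, that square has rank at most $r^2$. By Lemma 2, rank of order $V$ is needed to correlate with a test function of the positions.

The proof of the main result, Theorem 8, has three steps.

1. A scalar inequality bounds $(E_{ij}-t)^2$ from below by a positive constant plus a quadratic in $t$ whose coefficients are test functions of $p_{ij}$ (Lemma 6).
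2. Summing this inequality bounds the tail energy of every rounding in terms of a quantity that depends only on $A$ (Lemma 7).
3. Lemma 2 shows that this quantity is small.

**Lemma 6 (Scalar inequality).** *There are real test functions $W_0,W_1,W_2$ such that, for all $p\in[0,1)$, $z\in\{-p,1-p\}$ and $t\in\mathbb R$,*
$$(z-t)^2\ge\frac1{1000}+W_0(p)+W_1(p)\,t+W_2(p)\,t^2 .$$

*Proof.* Let $w=w(p)=(\cos2\pi p-\cos4\pi p)/20$, so that $|w|\le1/10$. Put $\tau=t+p-1/2$. Then $z-t=\pm1/2-\tau$, and
$$(z-t)^2-w\tau^2=(1-w)\tau^2\mp\tau+\frac14\ \ge\ -\frac{w}{4(1-w)}\ \ge\ -\frac w4-\frac{w^2}3 .$$
Expanding $w\tau^2$ gives the claimed inequality, with constant $c_0$ and
$$W_2=w,\qquad W_1=(2p-1)w,\qquad W_0=\Big(p-\frac12\Big)^2w-\frac w4-\frac{w^2}3-c_0 .$$
The function $W_2$ has mean zero, and so does $W_1$, which is odd about $1/2$. Since $\int_0^1(p-1/2)^2\cos(2\pi\ell p)\,dp=1/(2\pi^2\ell^2)$, the mean of $W_0$ vanishes for
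$$c_0=\frac3{160\pi^2}-\frac1{1200}>\frac1{1000}.$$
Finally, $w(0)=w(1)=0$, so all three functions have Lipschitz periodic extensions. ∎

Let $P\in\mathbb R^{d\times d}$ be an orthogonal projector of rank at most $m$, with columns $v_1,\dots,v_d$. Note that $\|v_j\|^2=P_{jj}$. For a real test function $W$, define
$$J=\Big\{j:P_{jj}\le\frac{2m}d\Big\},\qquad H_i=\sum_{j\in J}W(p_{ij})\,v_jv_j^\top,\qquad \Lambda_m(W)=\sup_P\frac1n\sum_{i=1}^n\|H_i\|_2 .\tag{6}$$

**Lemma 7 (Reduction).** *Let $A$ have rank at most $k$, let $r\le d$, and put $m=r+k+1$. Every rounding $Z$ of $A$ satisfies*
$$\frac{\mathcal T_r(Z)}{\rho^2nd}\ge\frac1{2000}-\Lambda_m(W_0)-\Lambda_m(W_1)-\Lambda_m(W_2).$$

*Proof.* Let $P$ project onto the span of the top $r$ right singular vectors of $Z$, the row space of $A$, and the all-ones vector $\mathbf 1$. Put $L=EP$. Since $A(I-P)=0$,
$$\mathcal T_r(Z)\ge\|Z(I-P)\|_F^2=\|E-L\|_F^2 .\tag{7}$$
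Apply Lemma 6 with $z=E_{ij}$ and $t=L_{ij}$, and sum over all $i$ and all $j\in J$. Because $\operatorname{tr}P\le m$, we have $|J|\ge d/2$. The constant terms therefore contribute at least $nd/2000$.

Let $\xi_i$ be the $i$-th row of $E$, so that $\|\xi_i\|^2\le d$. We have $L_{ij}=\langle\xi_i,v_j\rangle$ and $1=\langle\mathbf 1,v_j\rangle$. For $\nu=0,1,2$, the sum $\sum_{j\in J}W_\nu(p_{ij})L_{ij}^\nu$ thus equals $\mathbf 1^\top H_i\mathbf 1$, $\xi_i^\top H_i\mathbf 1$ or $\xi_i^\top H_i\xi_i$ respectively, where $H_i$ is formed from $W_\nu$. Each of these is at most $d\|H_i\|_2$ in absolute value. ∎

**Theorem 8.** *In model (2), with probability at least $1-6d^{-2}$, every rounding $Z$ of $A$ satisfies*
$$\mathcal T_r(Z)\ge\frac{\rho^2nd}{4000}\qquad\text{and}\qquad\sigma_{r+1}(Z)\ge\frac{\rho\sqrt n}{64}\tag{8}$$
*for all $r$ with $r+k+1\le c\sqrt{\min\{V,\,d/\log d\}}$.*

*Proof.* Fix $W\in\{W_0,W_1,W_2\}$ and a projector $P$ as in (6). The matrix with rows $\operatorname{vec}(H_i)$ is the product of a column submatrix of $W[p]$ and the matrix with rows $\operatorname{vec}(v_jv_j^\top)$, $j\in J$. Hence
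$$\sum_i\|H_i\|_F^2\le\|W[p]\|_2^2\sum_{j\in J}P_{jj}^2\le\frac{2m^2}d\,\|W[p]\|_2^2 .$$
By Cauchy–Schwarz and Lemma 2, with the stated probability, all three functions satisfy
$$\Lambda_m(W)\le\sqrt2\,m\,\frac{\|W[p]\|_2}{\sqrt{nd}}\le Cm\Big(V^{-1/2}+\sqrt{\frac{\log d}d}\Big)$$
for all $m$. For $m=r+k+1$ and small $c$, the right side is at most $1/12000$. Lemma 7 gives the first bound in (8). The second follows from $\mathcal T_r(Z)\le d\,\sigma_{r+1}(Z)^2$. ∎

We can now state the answer in terms of bits. Let $r_\varepsilon(k,B)$ be the least $r$ such that every matrix of rank at most $k$ with entries in $[-R,R]$, of any size, has a correlated SR with $\mathbb E\,\mathcal T_r\le\varepsilon\rho^2nd$.

**Corollary 9 (Square-root law).** *For $0<\varepsilon<1/4000$ and all $k,B\ge1$,*
$$c\,(4k)^{-k/2}\,2^{kB/2}-k-1\ \le\ r_\varepsilon(k,B)\ \le\ (300/\varepsilon)^{3k/2}\,2^{kB/2}.$$

*Proof.* The upper bound is Theorem 4. For the lower bound, take uniform factors on $[-1,1]$ and $s_a=R/(k\rho)\ge2^B/(4k)$. Then $|A_{ij}|\le R$, and Theorem 8 applies with $d$ large. ∎

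When $V$ is much larger than $d$, Theorem 8 gives only about $\sqrt d$ singular values. For tall matrices, higher moments bring the count close to $d$.

**Theorem 10.** *In model (2), let $h\ge1$ be an integer with $\min\{n,V\}\ge d^{2h}$. With probability at least $1-6d^{-1/2}$, every rounding of $A$ satisfies (8) for all $r$ with*
$$r+k+1\le c\,h^{-1}d^{\,h/(h+1)} .$$

*Proof.* Averaged over the rows, any $2h$ columns of positions $p_{ij}$ behave like independent uniform variables. Theorem 1 then bounds $\Lambda_m$. The details are in Appendix A.4. ∎

For example, take uniform factors, $s_a=2$, $k=\lceil2h\log_2d\rceil$ and $n\ge d^{2h}$, with $h$ fixed. This matrix has rank $O(\log d)$ and fits in $O(\log\log d)$ bits. Yet all of its roundings have $\Omega(d^{h/(h+1)})$ singular values of order at least $\rho\sqrt n$.

We next show that only SR achieves the square root. A **rounding rule** is a Riemann integrable function $u:[0,1)\to[0,1]$ with $u(0)=0$. A random rounding *follows* $u$ if entry $(i,j)$ is rounded up with probability $u(p_{ij})$, again with arbitrary correlations. Define the bias of the rule and its variance by
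$$b(p)=u(p)-p,\qquad \gamma(u)=\int_0^1b^2-\Big(\int_0^1b\Big)^2 .$$
Since $-p\le b(p)\le1-p$, a constant bias must be zero. Hence $\gamma(u)>0$ unless $u(p)=p$ almost everywhere.

**Theorem 11.** *Fix a rounding rule $u$ and $\varepsilon>0$. Consider a sequence of models (2) and integers $r$ with*
$$r+k=o\big(\min\{V,\,d/\log d\}\big).$$
*With probability tending to one over $A$, every random rounding $Z$ that follows $u$ satisfies*
$$\mathbb E[\mathcal T_r(Z)\mid A]\ge(\gamma(u)-\varepsilon)\,\rho^2nd .$$

*Proof.* A biased error correlates with a test function of the positions without being squared. The details are in Appendix A.5. ∎

For round-to-nearest, $\gamma(u)=1/12$, which accounts for all of its error energy. For SR with $t$ random bits, $u(p)=2^{-t}\lfloor2^tp\rfloor$ and $\gamma(u)=4^{-t}/12$.

## 5 The Exact Rank of a Rounding

Theorem 4 leaves a small residual tail. In this section we determine the cost of removing it entirely. The upper bound comes from a net of the rows.

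**Lemma 12.** *Let $A$ have rank at most $k$ and entries in $[-R,R]$, and let $\delta\in(0,1)$. There is a correlated SR with $\operatorname{rank}\tilde A\le(2^{B+1}/\delta)^k$ with probability at least $1-\delta$.*

*Proof.* Put $\eta=\delta/2$. The rows of $A$ lie in a $k$-dimensional space, and their $\ell_\infty$ norms are at most $(2^B-1)/2$. By the volume bound for nets, there is a matrix $A'$ with at most $(2^B/\eta)^k$ distinct rows such that $|A'_{ij}-A_{ij}|\le\eta$.

Draw $U$ uniformly from $(\eta,1-\eta)$ and set $Z'_{ij}=\theta+\lceil A'_{ij}-\theta-U\rceil$. The matrix $Z'$ has no more distinct rows than $A'$.

Fix an entry and let $p'=p_{ij}+A'_{ij}-A_{ij}$. Then $p'-U\in(-1,1)$, so $Z'_{ij}$ is an endpoint of the cell of $A_{ij}$. It is the upper endpoint with probability $\alpha=\mathbb P(U<p')$. Since $|p'-p_{ij}|\le\eta$,
$$(1-\delta)\alpha\le p_{ij},\qquad(1-\delta)(1-\alpha)\le1-p_{ij}.$$
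Hence $p''=(p_{ij}-(1-\delta)\alpha)/\delta$ lies in $[0,1]$. Output $Z'$ with probability $1-\delta$. Otherwise, round each entry up with its probability $p''$. Every entry is then rounded up with probability exactly $p_{ij}$. ∎

This simple construction is essentially optimal.

**Theorem 13.** *In model (2), fix $k\ge5$, the density $\varphi$, and $s_1,\dots,s_k$. With probability tending to one as $n\ge d\to\infty$, every rounding $Z$ of $A$ satisfies*
$$\operatorname{rank}Z+k\ge(ck)^k\prod_{a=1}^ks_a .$$

*Proof.* We study the limiting distribution of the entries of $E$. If the rank is bounded, this distribution has a smooth density, which must be flat at $\pm1$. If the rank is below the stated bound, the density is too close to a piecewise linear function to be flat there. The details are in Appendix A.6. ∎

Let $r^*(k,B)$ be the least $r$ such that every matrix of rank at most $k$ with entries in $[-R,R]$ has a rounding of rank at most $r$.

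**Corollary 14.** *For $k\ge5$ and $B\ge1$,*
$$(c\,2^B)^k-k\le r^*(k,B)\le(4\cdot2^B)^k .$$

*Proof.* For the upper bound, use Lemma 12 with $\delta=1/2$. For the lower bound, use Theorem 13 with uniform factors and $s_a=R/(k\rho)$. ∎

## 6 Conclusions

The spectral effect of SR has one part that comes from independence and one part that comes from the grid. For large generic matrices of fixed rank and volume $V$, the grid forces order $\sqrt V$ singular values upward. A correlated SR confines its error to that many, and no biased rule can do so.

Several regimes remain open. Our bounds in terms of volume match up to factors exponential in $k$, and the construction is useful only when $d$ is well above $\sqrt V$. For nearly square matrices with $V\gg d$, we prove that order $\sqrt{d/\log d}$ singular values are forced. We expect the correct count to be close to $\min\{d,\sqrt V\}$, but have not proved this. For $k\le4$, we only know that the exact rank lies between the orders $2^{kB/2}$ and $2^{kB}$. Finally, identity (5) uses the uniform spacing of the grid, and it would be interesting to know what replaces the square-root law for floating-point grids.

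## A Appendix

### A.1 Prior Work

**Rounding as a regularizer.** The closest results are those of Dexter et al. [6] and Ma, Yu and Drineas [9]. For independent SR and $d$ at most a small multiple of $n$, the latter show that $\sigma_d(\tilde A)\gtrsim\rho\sqrt n$ when every column carries enough variance. Under a spectral gap at index $k$, they bound the expected increase of $\mathcal T_k$ from below by the sum of the $d-k$ smallest column variances, up to lower-order terms. Theorem 4 shows that, without independence, this energy need not be spread over the tail. Boutsikas, Drineas and Ipsen [2] give deterministic lower bounds for small singular values in terms of the perturbation itself. Theorems 8 and 10 assume nothing about the perturbation except that it comes from a rounding.

**Coordinated rounding.** Shifting one uniform variable to obtain correlated, unbiased roundings goes back to systematic sampling [11], and (4) uses that device. Rounding decisions have also been coordinated to reduce the error of a mean [15] or of a matrix product [14]. We know of no earlier work that minimizes the rank or the tail energy of the rounded matrix over such decisions.

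**Related notions of rank.** Approximate rank [1] and rounding rank [12] ask for a low-rank *real* matrix that approximates, or rounds to, a given one. Here the real matrix is given and the matrix on the grid is sought. Zhang and Saab [17] study approximation by a low-precision matrix plus a low-rank one. They show that an unrestricted integer matrix plus a rank-one matrix can approximate any matrix. So some restriction, such as rounding to adjacent grid points, is necessary for Theorem 8.

**Tools.** Splitting arguments into coarse and fine parts is the idea behind bipartite tables [4]. The low rank of oscillatory kernels on small boxes underlies butterfly algorithms [3]. Lower bounds on rank through entrywise products and through spectral norms are familiar from communication complexity [7, 8], and nets of low-rank factors appear in [1]. It is classical that uniform dither makes the mean of the error independent of the input, but not its second moment [16]. Our lower bounds turn this scalar fact into an obstruction on rank.

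### A.2 Proof of Lemma 2

**Step 1: A sampling bound.** This step is Rudelson's argument [13]. Let $\phi_1,\dots,\phi_N$, with $N\ge2$, be i.i.d. vectors of norm at most one in a separable Hilbert space. Put $\Gamma=N^{-1}\sum_j\phi_j\phi_j^*$ and $b=\|\mathbb E\Gamma\|_2$. We claim that, with probability at least $1-N^{-2}$,
$$\|\Gamma\|_2^{1/2}\le\sqrt b+C\sqrt{\log N/N}.\tag{9}$$

Let $q=\lceil\log N\rceil$ and $\Delta=(\mathbb E\|\Gamma-\mathbb E\Gamma\|_2^{2q})^{1/(2q)}$. Apply Theorem 1 to $H_j=\phi_j\phi_j^*/N$. Since $\sum_jH_j^2\preceq\Gamma/N$ and $\operatorname{rank}\Gamma\le N$,
$$\Delta^{2q}\le(8q/N)^q\,N\,\mathbb E\|\Gamma\|_2^q\le(8q/N)^q\,N\,(b+\Delta)^q .$$
With $\eta^2=8eq/N$, this gives $\Delta^2\le\eta^2(b+\Delta)$, and hence $\Delta\le\eta\sqrt b+\eta^2$. By Markov's inequality, with probability at least $1-e^{-2q}$ we have $\|\Gamma\|_2\le b+e\Delta\le(\sqrt b+e\eta)^2$. This proves (9).

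**Step 2: The integral operator.** The operator with kernel $\chi_\ell(s_axy)$ on $L^2(\varphi)$ has norm at most one. By Plancherel's theorem and $\varphi\le1$, it also satisfies
$$\int\Big|\int\chi_\ell(s_axy)g(y)\varphi(y)\,dy\Big|^2\varphi(x)\,dx\le\frac1{|\ell|s_a}\int|g|^2\varphi^2\le\frac1{|\ell|s_a}\int|g|^2\varphi .$$
Norms multiply under tensor products, so the kernel $\chi_\ell(x^\top Sy)$ has norm at most $\beta_\ell$ on $L^2(\varphi^{\otimes k})$. The kernel $K(x,y)=W(x^\top Sy-\theta)$ therefore has norm at most $\sum_\ell|\widehat W(\ell)|\beta_\ell$.

**Step 3: Sampling rows and columns.** Normalize so that $\|W\|_\infty=1$. Let $x_i$ and $y_j$ be the rows of $X$ and $Y$. Conditionally on $Y$, apply (9) to the $n$ vectors $d^{-1/2}(K(x_i,y_j))_{j\le d}$. For these vectors, $\|\Gamma\|_2=\|W[p]\|_2^2/(nd)$.

The conditional mean of $\Gamma$ is $1/d$ times the Gram matrix of the functions $\psi_j=K(\cdot,y_j)$. Its norm equals that of $d^{-1}\sum_j\psi_j\psi_j^*$. Apply (9) again, this time to the $\psi_j$, for which $\mathbb E\psi_j\psi_j^*=KK^*$. Step 2 and $n\ge d$ complete the proof. ∎

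### A.3 Proof of Theorem 4

**Step 1: Counting integer parts.** Let $I$ be the set of rows with $\sum_ax_{ia}^2/s_a\le k/\varepsilon$. Define a set $J$ of columns in the same way. By (3) and Markov's inequality, at most $2\varepsilon nd$ entries lie outside $I\times J$.

Truncation toward zero does not increase any coordinate in absolute value. So the vectors $x_i'$ with $i\in I$, and $y_j'$ with $j\in J$, belong to
$$\Omega=\Big\{z\in\mathbb Z^k:\ \sum_az_a^2/s_a\le k/\varepsilon\Big\}.$$
The size of this set satisfies
$$|\Omega|\le e^k\prod_a\sum_{z\in\mathbb Z}e^{-\varepsilon z^2/s_a}\le e^k\prod_a\Big(1+\sqrt{\pi s_a/\varepsilon}\Big)\le N,\qquad N:=\Big(\frac8{\sqrt\varepsilon}\Big)^k\sqrt{V(A)} .$$
On $I\times J$, the matrix $D$ has at most $N$ distinct rows, and hence rank at most $N$.

**Step 2: Approximating the first term of (5).** Let $H=\lceil1/\varepsilon\rceil$ and
$$\psi(t)=\frac12-\sum_{\ell=1}^H\frac{\sin2\pi\ell t}{\pi\ell}.$$
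This is a partial Fourier sum of $\{t\}$. For every fixed $t$, Parseval's identity gives
$$\mathbb E\big(\{U+t\}-\psi(U+t)\big)^2=\sum_{\ell>H}\frac1{2\pi^2\ell^2}\le\frac1{2\pi^2H}.$$

The argument of the first term of (5) is $b_{ij}-t_{ij}$, where
$$b_{ij}=U+\theta-\langle x_i'',y_j'\rangle,\qquad t_{ij}=\langle x_i'',y_j''\rangle,\qquad|t_{ij}|\le k .$$
Put $q=35Hk$ and
$$M_{ij}=\sum_{\nu<q}\psi^{(\nu)}(b_{ij})\frac{(-t_{ij})^\nu}{\nu!}.$$
Since $|\psi^{(q)}|\le(2\pi H)^q$, Taylor's theorem gives
$$|\psi(b_{ij}-t_{ij})-M_{ij}|\le(2\pi eHk/q)^q\le2^{-q}.$$
By (5), every entry therefore satisfies
$$\mathbb E\big(E_{ij}-(M_{ij}-D_{ij})\big)^2\le\frac1{\pi^2H}+2\cdot4^{-q}\le\frac\varepsilon2 .$$

As a function of $j\in J$, each row of $M$ is a linear combination of the functions $\mathbf 1\{y_j'=z\}\,(y_j'')^\alpha$. Here $z\in\Omega$ and $\alpha$ is a multi-index with $|\alpha|<q$. So $M$ has rank at most $N\binom{q+k}k\le N(100H)^k$ on $I\times J$.

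**Step 3: The approximant.** Let $L=A+M-D$ on $I\times J$, and $L=A$ elsewhere. Since $H\le2/\varepsilon$,
$$\operatorname{rank}L\le k+N+N(100H)^k\le3\cdot1600^k\varepsilon^{-3k/2}\sqrt{V(A)}\le(300/\varepsilon)^{3k/2}\sqrt{V(A)} .$$
Outside $I\times J$ we use $\mathbb EE_{ij}^2\le1/4$. Altogether,
$$\mathbb E\|\tilde A-L\|_F^2\le\frac\varepsilon2\,nd+\frac14\cdot2\varepsilon nd=\varepsilon nd .\qquad∎$$

### A.4 Proof of Theorem 10

Put $r_*=d^{h/(h+1)}$. Let $W$ be a real test function with $\sum_\ell|\widehat W(\ell)|\le1$. We show that, with probability at least $1-2/r_*$,
$$\Lambda_m(W)\le\sqrt{32hm/r_*}\qquad\text{for all }m\le r_* .\tag{10}$$
The theorem follows by applying (10) to constant multiples of $W_0,W_1,W_2$ and using Lemma 7.

**Step 1: Comparison with independent positions.** Let $\omega_1,\dots,\omega_d$ be independent and uniform on $[0,1)$. For $\mathbf j\in\{1,\dots,d\}^{2h}$, put
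$$\kappa(\mathbf j)=\frac1n\sum_i\prod_{t=1}^{2h}W(p_{ij_t}),\qquad\kappa_0(\mathbf j)=\mathbb E\prod_{t=1}^{2h}W(\omega_{j_t}).$$
Expand each factor in its Fourier series. The terms whose total frequency in every column is zero sum to $\kappa_0(\mathbf j)$. So $\kappa(\mathbf j)-\kappa_0(\mathbf j)$ is a linear combination, with coefficients of total absolute value at most one, of the averages
$$\Theta_z=\frac1n\sum_i\chi_1\Big(\sum_jz_jp_{ij}\Big),\qquad z\in\mathbb Z^d\setminus\{0\}.$$

Let $\zeta_a=\sum_jz_jY_{ja}$. These $k$ variables are independent, and each has density at most one because some $|z_j|\ge1$. Conditionally on $Y$, the summands of $\Theta_z$ are i.i.d., and their mean has modulus $\prod_a|\widehat\varphi(s_a\zeta_a)|$. Plancherel's theorem gives $\mathbb E|\widehat\varphi(s_a\zeta_a)|^2\le\min\{1,1/s_a\}$. Therefore
$$\mathbb E|\Theta_z|^2\le\frac1n+\frac1V\le2d^{-2h}.$$
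By the triangle inequality in $L^2$, we get $\mathbb E\sum_{\mathbf j}|\kappa(\mathbf j)-\kappa_0(\mathbf j)|^2\le2$. With probability at least $1-2/r_*$, this sum is at most $r_*$. This event does not depend on the projector in (6).

**Step 2: The trace moment.** Fix a projector $P$ of rank at most $m\le r_*$, and put $\lambda=2m/d$. With cyclic indices,
$$\frac1n\sum_i\operatorname{tr}H_i^{2h}=\sum_{\mathbf j\in J^{2h}}\kappa(\mathbf j)\prod_{t=1}^{2h}P_{j_tj_{t+1}} .\tag{11}$$
If $\kappa$ is replaced by $\kappa_0$, the right side becomes
$$\mathbb E\operatorname{tr}\Big(\sum_{j\in J}W(\omega_j)v_jv_j^\top\Big)^{2h}\le(8h\lambda)^h\,m .$$
Here we used Theorem 1 and the bound $\sum_{j\in J}\|v_j\|^2v_jv_j^\top\preceq\lambda P$.

To bound the cost of this replacement, let $Q=(P_{jj'}^2)_{j,j'\in J}$. This matrix is positive semidefinite, and its row sums are at most $\lambda$. Hence $\|Q\|_2\le\lambda$, and also $\operatorname{tr}Q\le\lambda m$. It follows that
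$$\sum_{\mathbf j\in J^{2h}}\prod_tP_{j_tj_{t+1}}^2=\operatorname{tr}Q^{2h}\le\lambda^{2h}m .$$
By Cauchy–Schwarz and Step 1, the replacement changes (11) by at most $\lambda^h\sqrt{mr_*}$.

Thus (11) is at most $2r_*(8h\lambda)^h$. Jensen's inequality and the identity $r_*^{1/h}/d=1/r_*$ give
$$\frac1n\sum_i\|H_i\|_2\le(2r_*)^{1/(2h)}\sqrt{16hm/d}\le\sqrt{32hm/r_*},$$
which is (10). ∎

### A.5 Proof of Theorem 11

We may assume that $\gamma(u)>0$. Let $W$ be a nonzero real trigonometric polynomial of mean zero. For a rounding $Z$, take $L=EP$ and $m=r+k+1$ as in the proof of Lemma 7. Then $\|L\|_*\le\sqrt{m\,nd}$, so (7) gives
$$\langle W[p],E\rangle\le\|W[p]\|_F\sqrt{\mathcal T_r(Z)}+\|W[p]\|_2\sqrt{m\,nd}.$$
If $Z$ follows $u$, then $\mathbb E[E_{ij}\mid A]=b(p_{ij})$. Taking conditional expectations and using Jensen's inequality, we obtain
$$\frac1{nd}\sum_{i,j}(Wb)(p_{ij})\le\Big(\frac1{nd}\sum_{i,j}W(p_{ij})^2\Big)^{1/2}\Big(\frac{\mathbb E[\mathcal T_r(Z)\mid A]}{nd}\Big)^{1/2}+\sqrt m\,\frac{\|W[p]\|_2}{\sqrt{nd}} .$$
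The last term tends to zero in probability, by Lemma 2 and the hypothesis on $r+k$.

Lemma 2 also shows that $(nd)^{-1}\sum_{i,j}\chi_\ell(p_{ij})\to0$ in probability for each $\ell\ne0$. A Riemann integrable function lies between two trigonometric polynomials with arbitrarily close integrals. Hence the two empirical averages above converge in probability to $\int Wb$ and $\int W^2$. Uniformly over all $Z$ that follow $u$,
$$\Big(\frac{\mathbb E[\mathcal T_r(Z)\mid A]}{nd}\Big)^{1/2}\ge\frac{\int Wb}{(\int W^2)^{1/2}}-o_{\mathbb P}(1).$$
As $W$ approaches $b-\int b$ in $L^2$, the ratio on the right approaches $\sqrt{\gamma(u)}$. ∎

### A.6 Proof of Theorem 13

Put $\Pi=\prod_as_a$, so that $\beta_\ell\le\Pi^{-1/2}|\ell|^{-k/2}$. Suppose that the probability of failure does not tend to zero. Apply Lemma 2 to all $\chi_\ell$ with $0<|\ell|\le\sqrt d$. We can then select a sequence of matrices and roundings, with $d\to\infty$, such that
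$$\limsup\frac{\|\chi_\ell[p]\|_2}{\sqrt{nd}}\le\Pi^{-1/2}|\ell|^{-k/2}\quad\text{for all }\ell\ne0,\qquad\operatorname{rank}E\le m .$$
Here $m$ is a fixed integer with $1\le m<(ck)^k\Pi$. We derive a contradiction when $c$ is small.

**Step 1: The distribution of the errors.** Pass to a subsequence along which the empirical distribution of the entries $E_{ij}$ converges weakly to a probability measure $\mu$ on $[-1,1]$.

For $\nu=0,1,2$, the matrix with entries $E_{ij}^\nu$ has rank at most $m^\nu$. Its nuclear norm is therefore at most $\sqrt{m^\nu nd}$. By (1), $\chi_\ell(E_{ij})=\chi_{-\ell}(p_{ij})$. Pairing the spectral norm with the nuclear norm and passing to the limit gives
$$\Big|\int t^\nu\chi_\ell(t)\,d\mu(t)\Big|\le m^{\nu/2}\,\Pi^{-1/2}\,|\ell|^{-k/2},\qquad\ell\ne0,\quad\nu=0,1,2.\tag{12}$$
The rest of the proof uses only (12). These bounds are unchanged if $\mu$ is reflected about zero, so we may assume that $\mu([0,1])\ge1/2$.

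**Step 2: Smoothness.** Let $q=\lfloor(k-3)/2\rfloor\ge1$, so that $k/2-q\ge3/2$. By (12), the image of $t^\nu d\mu(t)$ on $\mathbb R/\mathbb Z$ has a density $f_\nu$ of class $C^q$. For $\nu=0,1$, the function $f_\nu-\int_0^1f_\nu$ and its first $q$ derivatives are bounded in absolute value by
$$K=6(2\pi)^q\sqrt{m/\Pi},$$
because $\sum_{\ell\ne0}|\ell|^{-3/2}<6$.

The case $\nu=0$ shows that $\mu$ has a density $g$, which vanishes outside $[-1,1]$. For almost every $t$,
$$f_\nu(t)=\sum_{z\in t+\mathbb Z}z^\nu g(z).$$

**Step 3: Flatness at the endpoint.** Define the $C^q$ functions
$$G_1(t)=f_1(t)+(1-t)f_0(t),\qquad G_2(t)=\tfrac12\big[f_2(t)+(3-2t)f_1(t)+(1-t)(2-t)f_0(t)\big].$$
For almost every $t$,
$$G_1(t)=\sum_{z\in t+\mathbb Z}(z-t+1)\,g(z),\qquad G_2(t)=\sum_{z\in t+\mathbb Z}\frac{(z-t+1)(z-t+2)}2\,g(z).$$
For $t\in(0,1)$, only $z=t$ and $z=t-1$ lie in $[-1,1]$, so $G_1=G_2=g$ almost everywhere there. For $t\in(1,2)$, only $z=t-1$ and $z=t-2$ lie in $[-1,1]$, so $G_2=0$ there.

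By continuity, $G_2$ and its first $q$ derivatives vanish at $t=1$. Since $G_1=G_2$ on $[0,1]$, the same holds for $G_1$.

**Step 4: Taylor expansion.** By Step 2, $G_1$ is an affine function plus a function whose $q$-th derivative is bounded by $(q+2)K$ on $[0,1]$. The $q$-th derivative of the affine part is constant, and $G_1^{(q)}(1)=0$. Hence $|G_1^{(q)}|\le2(q+2)K$ on $[0,1]$. Expanding at $t=1$ gives
$$\frac12\le\int_0^1G_1(t)\,dt\le\frac{2(q+2)K}{(q+1)!}\le\frac{3K}{q!}.$$
By the definition of $K$,
$$m\ge\frac{(q!)^2}{36^2\,(2\pi)^{2q}}\,\Pi .$$
We have $q!\ge(q/e)^q$, $q\ge k/6$ and $k-4\le2q\le k$. The right side is therefore at least $(c'k)^k\Pi$ for an absolute constant $c'>0$. Taking $c=c'$ gives the contradiction. ∎
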